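# Optimal Oracle Inequalities for Policy Evaluation across Sample Sizes and Horizons

Claude

*Autonomous unpublished manuscript*

## Annotation

Temporal Difference learning (TD) does not converge to the best linear approximation of the value function. Its squared error can exceed the best one by a factor of $1/(1-\gamma^2)$. This factor is known to be unavoidable when the number $n$ of independent transitions is below about $\sqrt D$, where $D$ is the number of states.

We determine the optimal factor at all sample sizes beyond the burn-in of TD. Among estimators whose statistical error is within a constant of the TD bound, it equals
$$1+\Theta\Big(\min\Big\{H,\ \frac{H^2D}{\lambda n}\Big\}\Big),$$
where $H=1/(1-\gamma)$ and $\lambda$ is a lower bound on the eigenvalues of the feature covariance. For small $\lambda$, TD(0) is optimal, including the leading constant, as long as $n\ll HD/\lambda$. For larger samples, a tabular correction of TD(0) attains the optimal order. Allowing a $K$ times larger statistical error improves the bound by at most a factor of order $\log K$, and for reversible chains this improvement is attained.

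## Аннотация

Метод временных разностей (TD) сходится не к наилучшему линейному приближению функции ценности: квадрат его ошибки может превышать наименьший возможный в $1/(1-\gamma^2)$ раз. В работе найден наилучший такой множитель среди оценок, статистическая ошибка которых с точностью до константы не превосходит границы для TD. Он равен $1+\Theta(\min\{H,H^2D/(\lambda n)\})$. При малых $\lambda$ метод TD(0) асимптотически оптимален, пока $n\ll HD/\lambda$. На больших выборках оптимальный порядок достигается табличной коррекцией TD(0).

## Keywords

Temporal Difference Learning, Oracle Inequalities, Misspecification, Minimax Lower Bounds, Polyak–Ruppert Averaging

## 1 Introduction

A fixed policy in a Markov decision process induces a Markov reward process. Let $S$ be its state space, with at most $D$ states, $P$ its transition matrix, $r$ its expected reward and $\gamma\in[0,1)$ the discount factor. Policy evaluation asks for the value function $v=(I-\gamma P)^{-1}r$. We assume that the chain is irreducible and aperiodic, with stationary distribution $\mu$. The data are $n$ independent transitions started from $\mu$.

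Given features $\psi:S\to\mathbb R^d$, the best linear approximation of $v$ and its error are
$$\theta_*=\arg\min_\theta\|\psi^\top\theta-v\|_\mu,\qquad \Delta=\|\psi^\top\theta_*-v\|_\mu. \tag{1}$$
TD converges to a different point, the solution $\bar\theta$ of the projected Bellman equation. It satisfies [16]
$$\|\psi^\top\bar\theta-v\|_\mu^2\le\alpha_{\rm TD}\Delta^2,\qquad \alpha_{\rm TD}=\frac1{1-\gamma^2}. \tag{2}$$

The thesis of Horbach [4], which is our starting point, sets (1) as the goal and asks whether TD and its variance-reduced version are optimal. Its bounds, like most finite-time bounds, control the distance to $\bar\theta$. Variance reduction does not move $\bar\theta$. Optimality for the goal (1) is therefore a question about oracle inequalities,
$$\mathbb E\|\psi^\top\hat\theta-v\|_\mu^2\le\alpha\,\Delta^2+\text{statistical error}. \tag{3}$$
For TD the statistical error is of order $1/n$ and does not depend on $D$. We ask how small the *approximation factor* $\alpha$ can be for an estimator with the same statistical guarantee.

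Let $H=1/(1-\gamma)$, and let $\|\psi\|\le1$ and $\mathbb E_\mu\psi\psi^\top\succeq\lambda I$. The answer has three regimes. Theorem 4 gives the precise conditions.

| Sample size | Optimal factor | Attained by |
|---|---|---|
| $H/\lambda\ll n\ll HD/\lambda$ | $(1+o(1))/(1-\gamma^2)$ | TD(0) |
| $HD/\lambda\lesssim n\lesssim H^2D/\lambda$ | $\Theta(H^2D/(\lambda n))$ | TD with tabular correction |
| $n\gg H^2D/\lambda$ | $1+\Theta(H^2D/(\lambda n))$ | TD with tabular correction |

The contributions are the following.

- **Optimality of TD far beyond the number of states.** The known range $n\lesssim\sqrt D$ is extended to $n\ll HD/\lambda$, with the exact constant of (2) as $\lambda\to0$ (Theorem 3).
- **An optimal algorithm for larger samples.** Three runs of TD(0) with the universal step size $1/4$ attain the optimal order for every chain (Theorem 2).
- **The trade-off between the two terms of (3).** A $K$ times larger statistical error can at best replace $D$ by $D/\log K$. For reversible chains, signed averaging weights achieve this, uniformly in the horizon (Theorem 4).

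## 2 Literature review

TD learning is due to Sutton [15]. Its limit under linear function approximation was characterized by Tsitsiklis and Van Roy [16]. Finite-time bounds, usually with the averaging of [12], appear in [2, 7, 13] and more recently in [6, 8]. Variance-reduced methods with instance-optimal statistical error were developed in [5, 9] and studied further in [4]. These works estimate $\bar\theta$ or, in the tabular case, $v$ itself. Our Theorem 1 is a bound of the same kind. We include it as a baseline and do not regard it as new.

The closest work is that of Mou, Pananjady and Wainwright [11], who proved that the approximation factor of TD is minimax optimal. Their lower bound rests on the birthday paradox and needs $D$ to be at least of order $n^2$. They also observe that, for $n\gg D$, projecting the tabular plug-in estimate gives a factor close to one.

Amortila, Jiang and Szepesvári [1] study the limit of infinite data. There the optimal factor is one if states are observed and $\mu$ has full support. We determine the optimal factor between these two extremes. In particular, a factor close to one requires $n\gg H^2D/\lambda$ if the statistical guarantee of TD is to be kept.

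Several tools come from earlier work.

- The Dirichlet-form view of TD is used in [10], and comparator inequalities for TD go back to [14].
- The splitting of averaged iterates into a transient and a fluctuation follows [4, 13].
- Moment matching and Chebyshev extrapolation come from estimation on large alphabets [17, 18]. Moment matching gives lower bounds for treatment effects with discrete covariates in [19].
- Using a small risk at one hypothesis to force a large risk at another is the idea of constrained risk inequalities [3].

## 3 Notations and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\mu$, $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$. Let $\mathbf 1_s$ be the indicator vector of a state $s$. Let $\Psi$ be the matrix with columns $\psi(s)$, and put
$$M=\operatorname{diag}(\mu),\quad A=M(I-\gamma P),\quad \Sigma=\Psi M\Psi^\top,\quad \bar A=\Psi A\Psi^\top,\quad \bar\theta=\bar A^{-1}\Psi Mr.$$
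Further, $\|u\|_\Sigma^2=u^\top\Sigma u$, $\mathcal E(f)=f^\top Af$ and $e=v-\psi^\top\theta_*$. The letter $C$ denotes absolute constants.

**TD1.** The tuples $(s_t,R_t,s'_t)$ are i.i.d., with $s\sim\mu$, $s'\sim P(s,\cdot)$, $\mathbb E[R\mid s]=r(s)$ and $\mathbb ER^2<\infty$. The reward may depend on $s'$.

**TD2.** $\|\psi(s)\|\le1$ for all $s$, and $\Sigma\succeq\lambda I$.

These conditions force $\lambda\le1/d$, so small $\lambda$ is the usual situation. Define the effective sample size, the noise level and the scale of the problem by
$$N=\frac{\lambda n}{H},\qquad \sigma^2=\mathbb E\big(R+\gamma v(s')-v(s)\big)^2,\qquad \Omega=H\sigma^2+\|\theta_*\|_\Sigma^2.$$
The Bellman equation and stationarity give
$$\sigma^2=\mathbb ER^2+2\gamma\,\mathbb E[Rv(s')]-(1-\gamma^2)\|v\|_\mu^2. \tag{4}$$

**Definition.** For $\alpha\ge1$, an estimator $\hat\theta$ satisfies the oracle inequality $\mathsf O(\alpha,K)$ if
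$$\mathbb E\|\psi^\top\hat\theta-v\|_\mu^2\le\alpha\Delta^2+K\Omega/N.$$
By orthogonality, this is equivalent to
$$\mathbb E\|\hat\theta-\theta_*\|_\Sigma^2\le(\alpha-1)\Delta^2+K\Omega/N. \tag{5}$$

The statistical term consists of the usual variance bound $H^2\sigma^2/(\lambda n)$ and an initialization term. If $|R|\le1$, then (4) gives $\Omega/N\le3H^3/(\lambda n)$.

Let $\mathcal M$ be the class of problems with at most $D$ states that satisfy TD1 and TD2. Let $\mathcal M_{\rm rev}$ be the subclass in which $MP$ is symmetric.

Define $\alpha^*$ as the infimum of all $\alpha$ for which some estimator based on $n$ transitions satisfies $\mathsf O(\alpha,K)$ throughout $\mathcal M$. Define $\alpha^*_{\rm rev}$ in the same way for $\mathcal M_{\rm rev}$. Estimators observe the states and may use $\gamma,\lambda,D,K$ and the feature map.

## 4 Main results

### 4.1 Bounds for TD(0)

Throughout, the step size is $\eta=1/4$.

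> **Algorithm 1.** Averaged TD(0)
>
> **Input:** $n$, $\theta_0$.
>
> **for** $t=1,\dots,n$: compute $\delta_t=R_t+\gamma\psi(s'_t)^\top\theta_{t-1}-\psi(s_t)^\top\theta_{t-1}$ and set $\theta_t=\theta_{t-1}+\eta\,\delta_t\psi(s_t)$.
>
> **Output:** $\hat\theta=\frac1n\sum_{t=0}^{n-1}\theta_t$.

**Theorem 1.** *Under TD1 and TD2, Algorithm 1 satisfies*
$$\mathbb E\|\hat\theta-\bar\theta\|_\Sigma^2\le196\Big(\frac{H(\sigma^2+\Delta^2)}N+\frac{\|\theta_0-\theta_*\|_\Sigma^2}{N^2}\Big). \tag{6}$$
*If $\theta_0=0$ and $N\ge1$, it satisfies $\mathsf O(\alpha_{\rm TD}+220H/N,\ 204)$.*

*Proof.* Write $\delta_t\psi(s_t)=-\bar A(\theta_{t-1}-\bar\theta)+m_t$. The $m_t$ are martingale differences with $\mathbb E\|m_t\|^2\le\mathbb E\delta_t^2$. Summing the updates gives
$$\bar A(\hat\theta-\bar\theta)=\frac{\theta_0-\theta_n}{\eta n}+\frac1n\sum_{t=1}^nm_t. \tag{7}$$
Apply Lemma 1 with comparator $\theta_*$, so that $\Xi=\|\theta_0-\theta_*\|^2/n+\Delta^2+\sigma^2$. It gives $\mathbb E\|\theta_n-\theta_0\|^2\le4n\Xi$ and $\sum_t\mathbb E\delta_t^2\le34n\Xi$. The second moment of (7) is therefore at most $196\,\Xi/n$. Lemma 5(b) now yields (6).

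Let $\theta_0=0$. Since $\mathbb E\theta_n-\bar\theta=-(I-\eta\bar A)^n\bar\theta$, equation (7) and Lemma 5(b) give
$$\|\mathbb E\hat\theta-\bar\theta\|_\Sigma\le8\|\bar\theta\|_\Sigma/N.$$
With $b=\|\bar\theta-\theta_*\|_\Sigma$, it follows that
$$\mathbb E\|\hat\theta-\theta_*\|_\Sigma^2\le b^2+\frac{24b^2+8\|\theta_*\|_\Sigma^2}N+\mathbb E\|\hat\theta-\bar\theta\|_\Sigma^2.$$
By Lemma 5(c), $b^2\le(\alpha_{\rm TD}-1)\Delta^2\le H\Delta^2$. Substituting this and (6) proves the claim. □

### 4.2 Bounds for TD with tabular correction

A table can correct the bias of the linear estimate at states that are visited often. At the other states, the linear estimate serves as a default value.

The algorithm has an integer parameter $L\ge1$. Let $T_L$ be the Chebyshev polynomial, and define $c_0,\dots,c_{L-1}$ by
$$\sum_{j=0}^{L-1}c_jy^j=\frac{1-T_L(2y-1)}{2L^2(1-y)}. \tag{8}$$
Put $m=\lfloor n/L\rfloor$. Set $w_t=c_{\lfloor t/m\rfloor}/m$ for $0\le t<mL$, and $w_t=0$ otherwise. The default choice $L=1$ gives the uniform weights $w_t=1/n$.

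> **Algorithm 2.** TD with tabular correction
>
> **Input:** $n$, $L$. Each stage uses $n$ fresh transitions.
>
> 1. Run Algorithm 1 from zero and obtain $\theta^{(1)}$.
> 2. Set $V_0=\psi^\top\theta^{(1)}$. For $t=1,\dots,n$, compute $\delta_t=R_t+\gamma V_{t-1}(s'_t)-V_{t-1}(s_t)$ and set $V_t=V_{t-1}+\eta\,\delta_t\mathbf 1_{s_t}$. Form $\bar V=\sum_{t<n}w_tV_t$.
> 3. Run Algorithm 1 from zero with discount factor $0$ and rewards $\bar V(s_t)$.
>
> **Output:** the result $\hat\theta$ of stage 3.

Only the entries of visited states have to be stored. The algorithm uses neither $\lambda$ nor $\mu$.

**Theorem 2.** *Assume TD1, TD2 and one of the following conditions:*

*(a) $L=1$. In this case put $D'=\sum_s\min\{1,n\mu(s)\}\le D$.*

*(b) The chain is reversible and $36^LL^2\le D$. In this case put $D'=D$.*

*If $\rho=D'/(LN)\le1$, then Algorithm 2 satisfies $\mathsf O(1+CH\rho,\ C\,36^L)$.*

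In case (a), $D'$ is comparable to the expected number of distinct states among $s_1,\dots,s_n$.

*Proof.* Let $W=n\max_t|w_t|$. Then $W=1$ in case (a), and $W\le6^L$ in case (b) by Lemma 6. In both cases
$$W\ge1,\qquad W^2L^2\le D',\qquad N\ge1. \tag{9}$$
Condition on stage 1. Put $u=\theta^{(1)}-\theta_*$ and $E_t=V_t-v$, so that $E_0=\psi^\top u-e$. Define
$$Y=\frac{W^2H\sigma^2}N+\rho H\Delta^2+\rho^2\|u\|_\Sigma^2.$$

*Step 1: size of the iterates.* Stage 2 is TD(0) with the features $\mathbf 1_s$. Apply Lemma 1 with the comparator $v+h$, where
$$h(s)=\psi(s)^\top u\cdot\mathbb 1\{\mu(s)<1/n\}-e(s).$$
The quantity $\Xi$ of that lemma is at most $\sigma^2+2\Delta^2+2D'\|u\|^2/n$. Using $\|u\|^2\le\|u\|_\Sigma^2/\lambda$ and (9), we get
$$W^2H\,\Xi/N\le2Y. \tag{10}$$

*Step 2: the projection of the table.* Let $\tilde\theta=\Sigma^{-1}\Psi M\bar V$ and $G=I-\eta A$. We have $E_t=GE_{t-1}+\eta m_t$, where the $m_t=\delta_t\mathbf 1_{s_t}+AE_{t-1}$ are martingale differences. Since $\sum_tw_t=1$,
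$$\bar V-v=F+J,\qquad F=\sum_{t<n}w_tG^tE_0,\qquad J=\sum_{j=1}^{n-1}Q_jm_j,\qquad Q_j=\eta\sum_{t=j}^{n-1}w_tG^{t-j}. \tag{11}$$
Lemmas 3 and 4 state that
$$\mathbb E\|\Psi MJ\|^2\le\frac{34W^2H^2\Xi}n,\qquad \|\Psi MF\|\le8H\Big(\frac{D'}{nL}\|u\|+\sqrt{\frac{D'}{nL}}\,\Delta\Big).$$
Since $\|\tilde\theta-\theta_*\|_\Sigma^2\le\|\Psi M(F+J)\|^2/\lambda$, these bounds and (10) give
$$\mathbb E\|\tilde\theta-\theta_*\|_\Sigma^2\le CY. \tag{12}$$

*Step 3: the regression.* In stage 3 the horizon is $1$ and the noise level is $0$. Both the TD limit and the best parameter equal $\tilde\theta$. The squared approximation error is at most $\|\bar V-\psi^\top\theta_*\|_\mu^2\le2\|\bar V-v\|_\mu^2+2\Delta^2$. By (6) and $\lambda n\ge N\ge1$,
$$\mathbb E\|\hat\theta-\tilde\theta\|_\Sigma^2\le\frac CN\Big(\mathbb E\|\bar V-v\|_\mu^2+\Delta^2+\mathbb E\|\tilde\theta\|_\Sigma^2\Big).$$
Lemmas 1 and 5(a) give
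$$\mathbb E\|\bar V-v\|_\mu^2\le\frac{W^2H}n\sum_{t<n}\mathbb E\,\mathcal E(E_t)\le8W^2H\,\Xi.$$
Together with (10), (12) and $1/N\le\rho$, this shows that
$$\mathbb E\|\hat\theta-\theta_*\|_\Sigma^2\le C\big(Y+\|\theta_*\|_\Sigma^2/N\big).$$

Finally, average over stage 1. Theorem 1 gives $\mathbb E\|u\|_\Sigma^2\le C(H\Delta^2+\Omega/N)$. As $\rho\le1$, we obtain $\mathbb EY\le C(\rho H\Delta^2+W^2\Omega/N)$, which proves (5). □

### 4.3 Lower bounds for all estimators

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $\gamma\ge1/2$, $\lambda\le c$ and $2\le K\le c\min\{N,\sqrt D\}$, and put*
$$\kappa=\min\Big\{1,\frac{cD}{N\log K}\Big\}.$$
*Then*
$$\alpha^*-1\ge(1-\varepsilon)(\alpha_{\rm TD}-1)\,\kappa,\qquad \alpha^*_{\rm rev}-1\ge10^{-4}H\kappa.$$

The hard problems put all misspecification on a set of states of total mass about $\kappa\lambda/H$, which we call the *relay*. The reward at a relay state is correlated with the state from which it was entered. To detect this, an estimator must see the same relay state in two transitions. Only about $\kappa N$ transitions touch the relay, which is why $D$ is compared with $N$ and not with $n$.

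Fix $q_0,q_1>0$ with $q_0+q_1=1$. A *configuration* of a relay $\{1,\dots,B\}$ consists of signs $\tau_x\in\{\pm1\}$, labels $k_x\in\{0,1\}$ and a positive probability vector $\pi$ such that
$$\pi\{x:\tau_x=b,\ k_x=i\}=q_i/2\qquad(b=\pm1,\ i=0,1).$$
Under hypothesis $i$, a state $x$ is *active* if $k_x=i$. The active mass is then $q_i$. There are two kinds of observations.

- An *entry* is a state $x\sim\pi$ together with a mark drawn from a law $\mathsf I_{\tau_x}$.
- An *exit* is a state $x\sim\pi$ together with a mark drawn from $\mathsf X^1_{\tau_x}$ if $x$ is active, and from $\mathsf X^0_{\tau_x}$ otherwise.

The mark sets are finite, and we require
$$\mathsf X^1_++\mathsf X^1_-=\mathsf X^0_++\mathsf X^0_-,\qquad |\mathsf X^1_\tau-\mathsf X^0_\tau|\le a\,\mathsf X^0_\tau\ \text{ pointwise}. \tag{13}$$

**Proposition 1.** *For every $\varepsilon\in(0,1)$ there is $c_0>0$ with the following property. Consider $n$ independent observations, each of which is an entry with probability $\nu$, an exit with probability $\nu$, and blank otherwise. Let $L\ge1$ be an integer and $n\nu\ge1/c_0$. Then there are $B\le n\nu L/c_0$, $q_0\le\varepsilon$ and a prior on configurations such that, under (13), the laws of the data under the two hypotheses satisfy*
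$$\mathrm{TV}\le\varepsilon+a\sqrt{2n\nu}\;2^{-L}.$$

The proof is in Appendix A.3.

*Proof of Theorem 3.* We may assume that $\varepsilon$ is small, in particular $\varepsilon\le1/16$. It suffices to prove the first bound with $1-C\sqrt\varepsilon$ in place of $1-\varepsilon$.

*Step 1: parameters.* Each of the two constructions below uses a number $\varphi$ with $N/2\le n\varphi\le12N$. Set
$$\nu=\kappa\varphi,\qquad a^2=\frac{1200K}{\varepsilon N\kappa},\qquad L=\big\lceil\log_4(28800K/\varepsilon^3)\big\rceil.$$
The assumptions imply $N\kappa\ge K/c$ and $D\ge4/c^2$. Also, $L/\log K$ is bounded by a function of $\varepsilon$. For small $c$ we therefore have $a\le1$, $n\nu\ge1/c_0$ and $B\le D/2$. Proposition 1 gives $\mathrm{TV}\le2\varepsilon$.

We define each chain by its flows $\mu(s)P(s,s')$. Inflow equals outflow at every state, so $\mu$ is stationary. Transitions into the relay are entries, and transitions out of it are exits. The features and the law of all other transitions depend on neither the configuration nor the hypothesis. Hence every statistic $T\in[0,1]$ satisfies
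$$|\mathbb E_1T-\mathbb E_0T|\le2\varepsilon, \tag{14}$$
where $\mathbb E_i$ includes the average over the prior.

*Step 2: the general construction.* Put
$$p=\min\Big\{1,\frac{1-\gamma}\varepsilon\Big\},\qquad \beta=\frac{\gamma p}{1-\gamma+\gamma p}\in\Big[\frac12,\frac1{1+\varepsilon}\Big].$$
Let $\ell$ be the least integer with $\beta^{2\ell}\le\varepsilon$. It is bounded by a function of $\varepsilon$. For $\Lambda=p^{-1}\sum_{j<\ell}\beta^{2j}$, a direct computation gives
$$\beta^2\Lambda=\frac{\gamma^2(1-\beta^{2\ell})}{(1-\gamma)\big(2\gamma+\max\{1-\gamma,\varepsilon\}\big)}\in\big[(1-2\varepsilon)(\alpha_{\rm TD}-1),\ \alpha_{\rm TD}-1\big]. \tag{15}$$
Since $H/6\le\alpha_{\rm TD}-1\le H/2$, we have $H/12\le\beta^2\Lambda\le\Lambda\le2H$. Thus $\varphi=\lambda/\Lambda$ is admissible in Step 1.

The states are a hub $o$, the relay, and two ramps $(b,j)$ with $b=\pm1$ and $1\le j\le\ell$. The flows are as follows.

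| Transition | Flow |
|---|---|
| $o\to(b,1)$, and $(b,j)\to(b,j+1)$ for $j<\ell$ | $\varphi/2$ |
| $(b,j)\to(b,j)$ | $\varphi(1-p)/(2p)$ |
| $(b,\ell)\to o$ | $(1-\kappa)\varphi/2$ |
| $(\tau_x,\ell)\to x$, and $x\to o$ | $\kappa\varphi\,\pi(x)$ |

These flows sum to at most $12\lambda(\ell+2)$, which is less than $1$ for small $c$. The remaining mass is put on a loop at $o$. The chain is irreducible and aperiodic, and has at most $D$ states.

Take $d=1$, $\psi(b,j)=b\beta^{\ell-j}$, and $\psi=0$ elsewhere. Since $\mu(b,j)=\varphi/(2p)$, we have $\Sigma=\varphi\Lambda=\lambda$.

Rewards vanish except on exits. There $R=\pm1$, with mean $a\tau_x$ if $x$ is active and mean $0$ otherwise. The entry mark is $\tau_x$ and the exit mark is $R$, so (13) holds.

Under hypothesis $i$, the Bellman equation is solved by
$$v(o)=0,\qquad v(x)=a\tau_x\mathbb 1\{x\text{ active}\},\qquad v(b,j)=\beta a\kappa q_i\,\psi(b,j).$$
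Therefore $\theta_*=\beta a\kappa q_i$ and $\Delta^2=\kappa\varphi a^2q_i$. By (4), $\sigma^2\le\kappa\varphi$.

*Step 3: the bound on $\alpha^*$.* Suppose that $\hat\theta$ satisfies (5). Let $T$ be $\hat\theta/(\beta a\kappa)$, clipped to $[0,1]$. Dividing (5) by $\lambda(\beta a\kappa)^2$ gives
$$\mathbb E_i(T-q_i)^2\le\chi q_i+\frac KN\Big(\frac{12}{\kappa a^2}+1\Big)\le\chi q_i+\varepsilon,\qquad \chi=\frac{\alpha-1}{\kappa\beta^2\Lambda}.$$
If $\chi\le1$, the case $i=0$ gives $\mathbb E_0T\le\varepsilon+\sqrt{2\varepsilon}$. By (14), $\mathbb E_1T\le3\varepsilon+\sqrt{2\varepsilon}$. The case $i=1$ then gives
$$\chi+\varepsilon\ge(1-4\varepsilon-\sqrt{2\varepsilon})^2.$$
So $\chi\ge1-C\sqrt\varepsilon$ in every case. With (15), this proves the first bound.

*Step 4: the reversible construction.* Now take $\varphi=\lambda/H$. The states are a hub $o$, the relay, and two centers $b=\pm1$. The flows, equal in both directions, are
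$$o\leftrightarrow b:\ \frac\varphi2,\qquad b\leftrightarrow x:\ \kappa\varphi\,\pi(x)\frac{2+b\tau_x}4.$$
Add a loop at each center so that $\mu(b)=\lambda/2$. This is possible because $H\ge2$. Put the remaining mass on a loop at $o$. Let $\psi(b)=b$ and $\psi=0$ elsewhere, so that $\Sigma=\lambda$.

Rewards again vanish except on exits. On an exit $x\to b$ we have $R=\pm1$, with mean $\frac23a(\tau_x-b/2)$ if $x$ is active and mean $0$ otherwise. The entry mark is $b$ and the exit mark is $(b,R)$. Condition (13) holds because $\sum_{\tau}(2+b\tau)(\tau-b/2)=0$.

An active state has $r(x)=a\tau_x/2$. The Bellman equation is solved by $v(o)=0$, $v(b)=b\theta_*$ and
$$v(x)=\frac{\tau_x}2\big(a\mathbb 1\{x\text{ active}\}+\gamma\theta_*\big),$$
where
$$\theta_*=\beta'a\kappa q_i,\qquad \beta'=\frac\gamma{4+4\gamma(1+\kappa)-\gamma^2\kappa}\in\Big[\frac1{24},\frac14\Big].$$
Hence $\Delta^2\le\kappa\varphi a^2$, and $\sigma^2\le2\kappa\varphi$ by (4).

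Define $T$ as in Step 3, with $\beta'$ in place of $\beta$. Then (5) gives
$$\mathbb E_i(T-q_i)^2\le\chi'+\frac{1153K}{N\kappa a^2}\le\chi'+\varepsilon,\qquad \chi'=\frac{576(\alpha-1)}{H\kappa}.$$
By (14),
$$1-2\varepsilon\le q_1-q_0\le2\sqrt{\chi'+\varepsilon}+2\varepsilon.$$
Since $\varepsilon\le1/16$, this forces $\chi'\ge5/64$, which proves the second bound. □

### 4.4 The optimal approximation factor

**Theorem 4.** *There are absolute constants $c,C,K_0>0$ with the following property. Let $\gamma\ge1/2$, $\lambda\le c$ and $K_0\le K\le c\min\{N,\sqrt D\}$.*

*(i) For general chains,*
$$c\min\Big\{H,\frac{H^2D}{\lambda n\log K}\Big\}\le\alpha^*-1\le C\min\Big\{H,\frac{H^2D}{\lambda n}\Big\}.$$
*For every fixed $K$ the two sides have the same order, uniformly in $n,D,\gamma,\lambda$.*

*(ii) For reversible chains,*
$$c\min\Big\{H,\frac{H^2D}{\lambda n\log K}\Big\}\le\alpha^*_{\rm rev}-1\le C\min\Big\{H,\frac{H^2D}{\lambda n\log K}\Big\}.$$

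*(iii) Along any sequence of such parameters with $\lambda\to0$, $K/\min\{N,\sqrt D\}\to0$ and $n\log K=o(HD/\lambda)$, we have $(1-\gamma^2)\,\alpha^*\to1$. Algorithm 1 attains this limit.*

*Proof.* The lower bounds follow from Theorem 3, with $\varepsilon=1/2$ for (i) and (ii), and with arbitrarily small $\varepsilon$ for (iii).

Theorem 1 gives $\alpha^*\le\alpha_{\rm TD}+220H/N$. This is the upper bound in (iii), where $N\to\infty$. It also gives $\alpha^*-1\le221H$.

For the remaining upper bounds, run Algorithm 2 with $\lfloor n/3\rfloor$ transitions per stage. This changes $N$ by a bounded factor. Take $L=1$ for (i). For (ii), take the largest $L$ for which the statistical constant $C\,36^L$ is at most $K$. If $K_0$ is large enough, then $L\ge1$, $L$ is of order $\log K$, and $36^LL^2\le K^2\le D$.

If $D\le L\lambda\lfloor n/3\rfloor/H$, Theorem 2 gives the required bound. Otherwise the minimum is of order $H$, and Theorem 1 suffices. □

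## 5 Conclusion

For the goal of approximating the value function, the sample size that should be compared with the number of states is $N=(1-\gamma)\lambda n$. While $N$ is small relative to $D$, no estimator with the statistical guarantee of TD has a substantially better approximation factor. This covers variance-reduced and model-based methods. Once $N$ exceeds $D$, the excess factor decreases in proportion to $D/N$, and one tabular correction attains this rate.

The results are worst-case statements for independent transitions. One gap remains. For non-reversible chains and $K\to\infty$, the bounds in Theorem 4(i) differ by a factor of $\log K$, because our extrapolation argument uses the symmetry of $A$.

## References

[1] P. Amortila, N. Jiang, C. Szepesvári. "The optimal approximation factors in misspecified off-policy value function estimation". In: *ICML* (2023). arXiv:2307.13332.

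[2] J. Bhandari, D. Russo, R. Singal. "A finite time analysis of temporal difference learning with linear function approximation". In: *COLT* (2018).

[3] L. D. Brown, M. G. Low. "A constrained risk inequality with applications to nonparametric functional estimation". In: *Annals of Statistics* 24 (1996).

[4] M. Horbach. "Optimality of Temporal Difference Learning for policy evaluation in reinforcement learning". Bachelor's thesis, HSE University (2025).

[5] K. Khamaru, A. Pananjady, F. Ruan, M. J. Wainwright, M. I. Jordan. "Is temporal difference learning optimal? An instance-dependent analysis". In: *SIAM Journal on Mathematics of Data Science* 3 (2021).

[6] Z. Kobeissi, É. Berthier. "Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples". arXiv:2606.05967 (2026).

[7] C. Lakshminarayanan, C. Szepesvári. "Linear stochastic approximation: constant step-size and iterate averaging". arXiv:1709.04073 (2017).

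[8] W.-C. Lee, F. Orabona. "A single stepsize suffices for unprojected linear TD(0): simultaneous robust and fast rates via Polyak–Ruppert averaging". arXiv:2606.24981 (2026).

[9] T. Li, G. Lan, A. Pananjady. "Accelerated and instance-optimal policy evaluation with linear function approximation". In: *SIAM Journal on Mathematics of Data Science* 5 (2023).

[10] R. Liu, A. Olshevsky. "Temporal difference learning as gradient splitting". In: *ICML* (2021).

[11] W. Mou, A. Pananjady, M. J. Wainwright. "Optimal oracle inequalities for solving projected fixed-point equations". arXiv:2012.05299 (2020).

[12] B. T. Polyak, A. B. Juditsky. "Acceleration of stochastic approximation by averaging". In: *SIAM Journal on Control and Optimization* 30 (1992).

[13] S. Samsonov, D. Tiapkin, A. Naumov, E. Moulines. "Improved high-probability bounds for the temporal difference learning algorithm via exponential stability". In: *COLT* (2024).

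[14] R. E. Schapire, M. K. Warmuth. "On the worst-case analysis of temporal-difference learning algorithms". In: *Machine Learning* 22 (1996).

[15] R. S. Sutton. "Learning to predict by the methods of temporal differences". In: *Machine Learning* 3 (1988).

[16] J. N. Tsitsiklis, B. Van Roy. "An analysis of temporal-difference learning with function approximation". In: *IEEE Transactions on Automatic Control* 42 (1997).

[17] G. Valiant, P. Valiant. "The power of linear estimators". In: *FOCS* (2011).

[18] Y. Wu, P. Yang. "Chebyshev polynomials, moment matching, and optimal estimation of the unseen". In: *Annals of Statistics* 47 (2019).

[19] Z. Zeng, S. Balakrishnan, Y. Han, E. H. Kennedy. "Causal inference with high-dimensional discrete covariates". arXiv:2405.00118 (2024).

## A Technical proofs

### A.1 TD algorithm

**Lemma 1.** *Run Algorithm 1 under TD1 with any features of norm at most one. Let $E_t=\psi^\top\theta_t-v$. For a comparator $\theta^\circ$, put $h=\psi^\top\theta^\circ-v$ and*
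$$\Xi=\|\theta_0-\theta^\circ\|^2/n+\|h\|_\mu^2+\sigma^2.$$
*Then*
$$\mathbb E\|\theta_n-\theta^\circ\|^2\le n\Xi,\qquad \sum_{t<n}\mathbb E\,\mathcal E(E_t)\le8n\Xi,\qquad \sum_{t=1}^n\mathbb E\delta_t^2\le34n\Xi.$$

*Proof.* The update gives
$$\|\theta_t-\theta^\circ\|^2\le\|\theta_{t-1}-\theta^\circ\|^2+2\eta\,(E_{t-1}-h)(s_t)\,\delta_t+\eta^2\delta_t^2.$$
Condition on the past and write $\mathcal E=\mathcal E(E_{t-1})$. The mean of $\delta_t$ given $s_t$ is $-((I-\gamma P)E_{t-1})(s_t)$. By Lemma 5(a),
$$\mathbb E\delta_t^2\le2\sigma^2+4\mathcal E,\qquad \langle h,(I-\gamma P)E_{t-1}\rangle_\mu\le\|h\|_\mu\sqrt{2\mathcal E}\le2\|h\|_\mu^2+\mathcal E/4.$$
For $\eta=1/4$, the expected increment of $\|\theta_t-\theta^\circ\|^2$ is thus at most $-\mathcal E/8+\|h\|_\mu^2+\sigma^2/8$. Summing over $t$ proves the first two claims. The third follows from the bound on $\mathbb E\delta_t^2$. □

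### A.2 TD with tabular correction

We use the notation of the proof of Theorem 2.

**Lemma 2.** *The matrix $G$ has nonnegative entries. For every $t$, entrywise,*
$$\eta\sum_{k<t}\mu^\top G^k\le H\mathbf 1^\top,\qquad \mu^\top G^t\le H\mu^\top.$$

*Proof.* We have $G=(I-\eta M)+\eta\gamma MP\ge0$. Stationarity gives $\mathbf 1^\top(I-G)=\eta\mu^\top/H$. Hence
$$z^\top:=\eta\sum_{k<t}\mu^\top G^k=H\mathbf 1^\top(I-G^t)\le H\mathbf 1^\top.$$
Since $z\ge0$,
$$\mu^\top G^t=\mu^\top-z^\top A\le\mu^\top+\gamma z^\top MP\le(1+\gamma H)\mu^\top=H\mu^\top.\qquad□$$

**Lemma 3.** $\mathbb E\|\Psi MJ\|^2\le34W^2H^2\Xi/n$.

*Proof.* By Lemma 2 and $\|\psi\|\le1$, for every state $s$,
$$\|\Psi MQ_j\mathbf 1_s\|\le\frac Wn\,\eta\sum_{k<n}\mu^\top G^k\mathbf 1_s\le\frac{WH}n.$$
The terms $\Psi MQ_jm_j$ are orthogonal, and each is the conditionally centered version of $\delta_j\Psi MQ_j\mathbf 1_{s_j}$. So $\mathbb E\|\Psi MJ\|^2\le(WH/n)^2\sum_j\mathbb E\delta_j^2$. Now apply Lemma 1. □

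**Lemma 4.** *In both cases of Theorem 2,*
$$\|\Psi MF\|\le8H\Big(\frac{D'}{nL}\|u\|+\sqrt{\frac{D'}{nL}}\,\Delta\Big).$$

*Proof.* In case (a), Lemma 2 shows that entry $s$ of $\frac1n\sum_{t<n}\mu^\top G^t$ is at most $4H\min\{\mu(s),1/n\}$. Therefore
$$\|\Psi MF\|\le4H\sum_s\min\{\mu(s),1/n\}\big(\|u\|+|e(s)|\big)\le4H\Big(\frac{D'}n\|u\|+\sqrt{\frac{D'}n}\,\Delta\Big).$$
The last step is the Cauchy–Schwarz inequality.

In case (b), $A$ is symmetric with spectrum in $(0,2]$. Also $F=P_w(\eta A)E_0$, where $P_w(x)=\sum_tw_t(1-x)^t$. Lemma 6 gives
$$\|AP_w(\eta A)\|\le\frac8{nL},\qquad \|A^{1/2}P_w(\eta A)\|\le\sqrt{\frac8{nL}}.$$
For a unit vector $y$, let $g=(I-\gamma P)^{-1}\Psi^\top y$. Its entries are bounded by $H$ in absolute value, so $\|g\|\le H\sqrt D$. Since $Ag=M\Psi^\top y$,
$$y^\top\Psi MF=g^\top AP_w(\eta A)\Psi^\top u-g^\top A^{1/2}P_w(\eta A)A^{1/2}e.$$
It remains to use $\|\Psi^\top u\|\le\sqrt D\|u\|$ and $\|A^{1/2}e\|^2=\mathcal E(e)\le2\Delta^2$. □

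### A.3 Proof of Proposition 1

Write $d_H^2(\mathsf P,\mathsf Q)=\sum(\sqrt{\mathsf P}-\sqrt{\mathsf Q})^2$. We use the following standard facts.

- $d_H^2$ is jointly convex and subadditive over products, and $\mathrm{TV}\le d_H$.
- $d_H^2\le\sum(\mathsf P-\mathsf Q)^2/(\mathsf P+\mathsf Q)\le2d_H^2$.
- For Poisson laws with means $z$ and $z'$, $d_H^2\le(\sqrt z-\sqrt{z'})^2$.

*Step 1: the prior.* Let $\Gamma=3/\varepsilon$. For $-L\le j\le L$, put
$$u_j=1+\Gamma j^2,\qquad b_j=\binom{2L}{L+j}\Big/\binom{2L}L\in(0,1].$$
Draw an index $j$ with probability $b_ju_j^{-2}/Z$. The normalizing constant satisfies $1\le Z\le2$. Write $u=u_j$.

A finite difference of order $2L$ annihilates polynomials of lower degree. Hence
$$\mathbb E[(-1)^ju^t]=0\qquad\text{for }2\le t\le L+1. \tag{16}$$

Let $\bar u_1=\mathbb E[u;\,j\text{ even}]$, $\bar u_0=\mathbb E[u;\,j\text{ odd}]$, $\bar u=\bar u_0+\bar u_1\ge1$ and $q_i=\bar u_i/\bar u$. Using $b_0=1$ and $b_1\ge1/2$, we get
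$$\bar u_1\ge\frac1Z,\qquad \frac1{2(1+\Gamma)}\le\bar u_0\le\frac3{\Gamma Z},\qquad \mathbb Eu^2\le3L.$$
In particular $q_0\le\varepsilon$.

Let $c_1$ be a small constant depending only on $\varepsilon$. Put
$$m=2n\nu,\qquad B=\lceil mL/c_1\rceil,\qquad h=\frac m{B\bar u}\le\frac{c_1}L.$$
Independently for each $x$, draw an index $j_x$ and a uniform sign $\tau_x$. Set $k_x=1$ if $j_x$ is even, and $k_x=0$ otherwise.

Let $U_{b,i}$ be the sum of $u_{j_x}$ over the class $\{\tau_x=b,k_x=i\}$. On this class define
$$\pi(x)=\frac{q_iu_{j_x}}{2U_{b,i}}.$$
If one of the four classes is empty, use any fixed configuration. This happens with probability at most $4\exp(-B/(4(1+\Gamma)^2))$.

*Step 2: reduction to independent states.* The data can be simulated from $\mathrm{Poi}(m)$ entries and $\mathrm{Poi}(m)$ exits, unless one of these supplies runs out. By Chebyshev's inequality, this has probability at most $12/m$.

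In the Poisson model, the numbers of entries and of exits at $x$ both have mean
$$m\pi(x)=hu_{j_x}\,\mathbb EU_{b,i}/U_{b,i}.$$
Replace this mean by $hu_{j_x}$. When no class is empty, the squared Hellinger distance between the two conditional laws is at most
$$2h\sum_{b,i}\big(\sqrt{U_{b,i}}-\sqrt{\mathbb EU_{b,i}}\big)^2.$$
Since $\mathbb EU_{b,i}=B\bar u_i/2$, the expectation of this expression is at most
$$2h\sum_{b,i}\frac{\operatorname{Var}U_{b,i}}{\mathbb EU_{b,i}}\le\frac{4h\,\mathbb Eu^2}{\min\{\bar u_0,\bar u_1\}}\le24(1+\Gamma)c_1.$$
Choose $c_1$ and then $c_0$ small enough. Then $B\le n\nu L/c_0$, and the errors of Steps 1 and 2, summed over both hypotheses, are at most $\varepsilon$ in total variation.

*Step 3: one state.* In the modified model, the data at different states are i.i.d. Let $\mathsf P_0,\mathsf P_1$ be their laws under the two hypotheses.

Given $k$ entries and $k'$ exits at a state, let $g_1$ and $g_0$ be the laws of the marks for an active and an inactive state, averaged over the sign. Condition (13) gives
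$$g_1=g_0\ \text{ if }k+k'\le1,\qquad d_H^2(g_1,g_0)\le k'a^2.$$
With $l=k+k'$, put
$$\Sigma_l=\mathbb E[e^{-2hu}(hu)^l],\qquad d_l=\mathbb E[(-1)^je^{-2hu}(hu)^l].$$
On outcomes with these counts,
$$\mathsf P_1-\mathsf P_0=\frac{d_l\,(g_1-g_0)}{k!\,k'!},\qquad \mathsf P_1+\mathsf P_0=\frac{\Sigma_l\,(g_1+g_0)}{k!\,k'!}.$$
As $|d_l|\le\Sigma_l$, we obtain
$$d_H^2(\mathsf P_0,\mathsf P_1)\le\sum_{k+k'\ge2}\frac{2k'a^2|d_{k+k'}|}{k!\,k'!}=a^2\sum_{l\ge2}\frac{2^l|d_l|}{(l-1)!}.$$

Expand the exponential in $d_l$. By (16), only the powers $(hu)^t$ with $t\ge L+2$ remain. Collecting them and using $hu\le2\Gamma c_1L$ gives
$$\sum_{l\ge2}\frac{2^l|d_l|}{(l-1)!}\le\sum_{t\ge L+2}\frac{2^{2t-1}\,\mathbb E(hu)^t}{(t-1)!}\le2h\bar u\sum_{t\ge L+1}\frac{(8\Gamma c_1L)^t}{t!}\le h\bar u\,4^{-L}.$$
The last step uses $t!\ge(t/3)^t$ and holds for $c_1\le1/(96\Gamma)$.

Summing over the $B$ states bounds the total squared Hellinger distance by $a^2m4^{-L}$. Together with Step 2, this proves the proposition. □

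## B Auxiliary results

**Lemma 5.** *(a) For every $f:S\to\mathbb R$, we have $\|f\|_\mu^2/H\le\mathcal E(f)\le2\|f\|_\mu^2$ and*
$$\|(I-\gamma P)f\|_\mu^2\le\mathbb E\big(f(s)-\gamma f(s')\big)^2=2\mathcal E(f)-(1-\gamma^2)\|f\|_\mu^2.$$

*(b) Under TD2, $\|\bar A^{-1}y\|_\Sigma\le H\|y\|/\sqrt\lambda$ and $\|I-\eta\bar A\|\le1$.*

*(c) $\|\bar\theta-\theta_*\|_\Sigma^2\le(\alpha_{\rm TD}-1)\Delta^2$.*

*Proof.* Part (a) follows from the Cauchy–Schwarz and Jensen inequalities, because both $s$ and $s'$ have law $\mu$.

For (b), let $u=\bar A^{-1}y$. Then
$$\|u\|_\Sigma^2\le Hu^\top\bar Au=Hu^\top y\le H\|u\|_\Sigma\|y\|/\sqrt\lambda.$$
Part (a) and $\|\psi\|\le1$ also give $\|\bar Au\|^2\le2u^\top\bar Au$ for every $u$. This implies $\|(I-\eta\bar A)u\|\le\|u\|$.

For (c), let $g=\psi^\top\bar\theta-v$ and $z=\|(I-\gamma P)g\|_\mu$. The function $(I-\gamma P)g$ is orthogonal to the features, and $g+e$ lies in their span. Thus $\mathcal E(g)=-\langle e,(I-\gamma P)g\rangle_\mu\le\Delta z$. By (a),
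$$(1-\gamma^2)\|g\|_\mu^2\le2\Delta z-z^2\le\Delta^2.$$
Finally, $\|g\|_\mu^2=\|\bar\theta-\theta_*\|_\Sigma^2+\Delta^2$. □

**Lemma 6.** *For $1\le L\le n$, the weights of Section 4.2 satisfy $\sum_tw_t=1$ and $n\max_t|w_t|\le6^L$. Moreover, for $0<x\le1$,*
$$\Big|\sum_tw_t(1-x)^t\Big|\le\min\Big\{1,\frac2{nLx}\Big\}.$$

*Proof.* Let $\Phi$ be the polynomial (8). If $2y-1=\cos\vartheta$, then
$$\Phi(y)=\frac{\sin^2(L\vartheta/2)}{L^2\sin^2(\vartheta/2)}.$$
Hence $\Phi(1)=1$, which gives $\sum_tw_t=1$. Also $0\le\Phi(y)\le\min\{1,1/(L^2(1-y))\}$ on $[0,1)$.

With $y=(1-x)^m$,
$$\sum_tw_t(1-x)^t=\Phi(y)\,\frac{1-y}{mx}.$$
Since $1-y\le mx$ and $m\ge n/(2L)$, the displayed bound follows.

All roots of $\Phi$ lie in $[0,1)$, so its coefficients alternate in sign. Therefore
$$\sum_j|c_j|=|\Phi(-1)|\le\frac{1+T_L(3)}{4L^2}\le\frac{6^L}{2L^2}.$$
Together with $m\ge n/(2L)$, this bounds the weights. □
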